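# When Does Nearest Neighbor Clustering Overfit?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nearest neighbor clustering (von Luxburg et al., 2007) minimizes an empirical objective over the labelings of the Voronoi cells of $m$ out of $n$ sample points. The number $m$ is kept small to prevent overfitting. We ask which similarity functions need this precaution. For the normalized cut the answer is exact: approximate minimizers can overfit if and only if there is an uncountable set on which every similarity matrix has at most one positive eigenvalue. In particular, with the Gaussian similarity the method is strongly consistent for every distribution and every $m\to\infty$, including $m=n$, although uniform convergence fails. We prove corresponding consistency results for the ratio cut, the between-within ratio and the $K$-means objective. Finally, for distributions with a density and $m/n\to\alpha>0$, we determine the limiting worst-case normalized cut. It can exhibit double descent, and at $m=n$ its excess is exponentially small in the dimension.

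## 1 Setup and notation

A labeling of Voronoi cells is selected according to the number of sample points in each cell, but it is judged according to the probability of each cell. When $m=o(n)$, a union bound shows that these two weightings agree asymptotically. When $m$ is proportional to $n$, they do not. To find out whether an optimal labeling can exploit the difference, we follow its limits on the sample and on the population separately.

We use the following notation:

| | |
|---|---|
| $P$, $P_n$ | a probability measure on $\mathbb R^d$, and the empirical measure of i.i.d. points $X_1,\dots,X_n$ drawn from it |
| $K\ge2$ | the fixed number of clusters |
| $m=m(n)\le n$ | the number of seeds, which are $X_1,\dots,X_m$ |
| $NN_m(x)$, $r_m(x)$ | the seed closest to $x$ (ties go to the smallest index), and its distance from $x$ |
| $A_1,\dots,A_m$ | the resulting Voronoi cells |
| $\mathcal G_m$ | the clusterings $f:\mathbb R^d\to\{1,\dots,K\}$ that are constant on each cell |

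We identify a clustering $f$ with the vector of indicators $f_k=1_{f=k}$. A *soft clustering* is a measurable map $u=(u_1,\dots,u_K)$ into the probability simplex whose entries are 0 or 1 at every atom of $P$. It is *hard* if its entries are 0 or 1 almost everywhere. The set $\mathcal U$ of soft clusterings is compact and metrizable in the weak topology of $L^2(P)^K$. For clusterings $g_n$ we write

- $g_n\to v$ for convergence in $\mathcal U$ (the *population limit*);
- $g_n\rightsquigarrow u$ if the measures $g_{n,k}P_n$ converge weakly to $u_kP$ for all $k$ (the *sample limit*).

A *similarity function* is a symmetric measurable map $s:\mathbb R^d\times\mathbb R^d\to[0,S]$ that is positive on the diagonal and continuous in a neighborhood of it. We put
$$\langle\phi,\psi\rangle=\iint\phi(x)\psi(y)s(x,y)\,dP(x)\,dP(y).$$
This form need not be positive semidefinite.

A clustering problem consists of an objective $Q$ and a functional $\Phi$ that measures the smallest cluster. Von Luxburg et al. (2007) study the following four:

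| | $Q(u)$ | $\Phi(u)$ |
|---|---|---|
| Ncut | $\sum_k\langle u_k,1-u_k\rangle/\langle u_k,1\rangle$ | $\min_k\langle u_k,1\rangle$ |
| RC | $\sum_k\langle u_k,1-u_k\rangle/\int u_k\,dP$ | $\min_k\int u_k\,dP$ |
| BWR | $\sum_k\langle u_k,1-u_k\rangle/\langle u_k,u_k\rangle$ | $\min_k\langle u_k,u_k\rangle$ |
| WSS | $\int\lVert x\rVert^2dP-\sum_k\lVert\int xu_k\,dP\rVert^2/\int u_k\,dP$ | $\min_k\int u_k\,dP$ |

For WSS we assume a finite second moment. The empirical versions $Q_n,\Phi_n$ use $P_n$ in place of $P$, with double integrals replaced by averages over pairs $i\ne j$.

Fix $a>0$, thresholds $a_n\to a$ and tolerances $0\le\eta_n\to0$. Nearest neighbor clustering returns an element of $\mathcal M_n$, where
$$\mathcal F_n=\{f\in\mathcal G_m:\Phi_n(f)>a_n\},\qquad \mathcal M_n=\{f\in\mathcal F_n:Q_n(f)\le\min_{\mathcal F_n}Q_n+\eta_n\}.$$

Let $Q^*=\min\{Q(u):u\in\mathcal U,\ \Phi(u)\ge a\}$, and let $\mathcal U^*$ be the set of minimizers. We call $a$ *regular* if $a<\max\Phi$ and $Q^*=\inf\{Q(u):\Phi(u)>a\}$. Since $Q^*$ is monotone in $a$, all but countably many $a\in(0,\max\Phi)$ are regular. For Ncut, RC and WSS with atomless $P$ all of them are, as one sees by mixing a minimizer with the constant vector $(1/K,\dots,1/K)$. For regular $a$, Lemma 4 below shows that $Q^*$ is the infimum of $Q$ over almost everywhere continuous clusterings with $\Phi>a$. This is the target value of von Luxburg et al. (2007).

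We call the method *weakly* (*strongly*) *consistent* if, for every choice of $\eta_n\to0$,
$$\max_{f\in\mathcal M_n}\Big(|Q(f)-Q^*|+(a-\Phi(f))_+\Big)\to0$$
in probability (almost surely). Thus every admissible output must be asymptotically optimal and asymptotically feasible.

## 2 Main results: consistency without a restriction on the number of seeds

The first theorem replaces the usual bound on the size of the function class by a property of the population problem.

**Theorem 1 (Consistency for any number of seeds)** *Suppose that:*

1. *$\Phi$ is continuous on $\mathcal U$ and $Q$ is continuous on $\{\Phi>0\}$. Almost surely, whenever $g_n\rightsquigarrow u$ along a subsequence, we have $\Phi_n(g_n)\to\Phi(u)$ and, if $\Phi(u)>0$, also $Q_n(g_n)\to Q(u)$.*
2. *The threshold $a$ is regular.*
3. *Every element of $\mathcal U^*$ is hard.*
4. *$m\to\infty$.*

*Then nearest neighbor clustering is strongly consistent, and almost surely*
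$$\max_{f\in\mathcal M_n}\ \inf_{f^*\in\mathcal U^*}P(f\ne f^*)\to0.\tag{1}$$

Call $G\subset\mathbb R^d$ *hyperbolic* if every matrix $(s(x_i,x_j))_{i,j}$ with $x_i\in G$ has at most one positive eigenvalue. The name is borrowed from kernels of hyperbolic type (Monod and Py, 2019).

**Theorem 2 (Which similarity functions overfit)** *Let $Q=\mathrm{Ncut}$.*

*(a) Suppose that every hyperbolic set is countable. Then for all $P$, all $K$, all regular $a$ and all $m\to\infty$, the method is strongly consistent and (1) holds.*

*(b) Otherwise there is an atomless $P$ such that, for all $K$, all regular $a$ and all $m$ with $\limsup m/n>0$, the method is not weakly consistent. If $s$ is continuous and not of rank one on some perfect hyperbolic set, then $P$ can be chosen so that, for suitable $\eta_n$, even the value $\max_{\mathcal M_n}\mathrm{Ncut}$ does not converge to $Q^*$ in probability.*

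Case (a) contains every $s(x,y)=\kappa(x-y)$ for which $\kappa$ has a strict local maximum at 0. Indeed, an uncountable set contains arbitrarily close distinct points, and their $2\times2$ matrix is positive definite. This covers the Gaussian similarity, and also indefinite ones such as the truncated Gaussian and $(1-\|x-y\|^2)_+$. Case (b) contains the unweighted neighborhood graph $s(x,y)=1_{\|x-y\|\le1}$.

To quantify overfitting we use the following result of Devroye et al. (2017). If $P$ has a density, then for $P$-almost every $x$, the law of $mP(A_1)$ given $X_1=x$ converges to the law of a variable $V$. This law depends only on $d$, and
$$\mathbb EV=1,\qquad\operatorname{Var}V\le6(3/4)^{d/2}.$$
A cell contains the open ball around its seed whose radius is half the distance to the next seed. Taking $P$ uniform, we see that $2^dV$ stochastically dominates a standard exponential variable. In particular $V$ is positive and not constant.

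Let $X\sim P$ be independent of $V$. For $\alpha\in(0,1]$ put
$$\lambda=(1-\alpha)/\alpha,\qquad U=\alpha(1+N),\qquad N\sim\text{Poisson}(\lambda V)\ \text{ given }(X,V).\tag{2}$$
Let $\mathcal R$ be the set of pairs $(u,v)$ of the form
$$u(x)=\mathbb E[U\xi\mid X=x],\qquad v(x)=\mathbb E[V\xi\mid X=x],\tag{3}$$
where $\xi=\xi(X,U,V)$ is a measurable map into the probability simplex.

**Theorem 3 (Exact amount of overfitting)** *Let $Q=\mathrm{Ncut}$, let $P$ have a density, let $a$ be regular, and let $m/n\to\alpha\in(0,1]$. If $\eta_n\to0$ sufficiently slowly, then in probability*
$$\max_{f\in\mathcal M_n}\mathrm{Ncut}(f)\to L(\alpha):=\sup\{\mathrm{Ncut}(v):(u,v)\in\mathcal R,\ u\in\mathcal U^*\}.$$
*For arbitrary $\eta_n\to0$, $L(\alpha)$ is an asymptotic upper bound. Moreover,*
$$0\le L(\alpha)-Q^*\le\frac{3S}{a}\sqrt{\alpha(1-\alpha)+6\alpha^2(3/4)^{d/2}}.\tag{4}$$

In high dimension the bound is small at both ends of the range of $\alpha$. Proposition 15 shows that the rise in between does occur, even for exact minimizers.

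**Remark (Earlier work)** The consistency theorems of von Luxburg et al. (2007) require $m^2\log n/(n(a_n-a)^2)\to0$, and those of Bubeck and von Luxburg (2009) use conditions of the same kind. Pollard (1981) proves consistency of $K$-means through the cluster centers. Terada and Yamamoto (2019) treat Ncut with positive definite kernels through its equivalence with weighted kernel $K$-means (Dhillon et al., 2004). Our argument uses no centers, and it allows both indefinite similarities and size constraints. García Trillos et al. (2016) study the different regime of a shrinking bandwidth. We know of no earlier characterization as in Theorem 2, or limit as in Theorem 3.

Soft clusterings are the standard limits of dense graph partitions (Borgs et al., 2012; Braides et al., 2020). The concavity argument in Section 4 is a continuum version of one used for graph partitioning by Hager and Krylyuk (1999). In supervised learning, double descent is described by Belkin et al. (2019), and an interpolating rule that benefits from high dimension by Belkin et al. (2018).

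**Remark (Scope)** The results are asymptotic and give no rate in $n$. The negative statements concern the worst element of $\mathcal M_n$, and do not say that every rule for choosing an element fails.

## 3 Proof of Theorem 1

We first show that sample limits of outputs are optimal soft clusterings. We then show that a population limit cannot use a label where the sample limit does not.

We work on the almost sure event on which $P_n\to P$ weakly and $P_n\{x\}\to P\{x\}$ at every atom. On this event the sample is dense in the support of $P$. Hence $r_m\to0$ uniformly on compact subsets of the support as $m\to\infty$. Also, for every $\rho>0$,
$$P(r_m\ge\rho)\to0,\qquad P_n(r_m\ge\rho)\to0.\tag{5}$$
For the second limit, apply the portmanteau theorem to the closed set $\{r_{m_0}\ge\rho\}$, which contains $\{r_m\ge\rho\}$ for $m\ge m_0$. Then let $m_0\to\infty$.

### 3.1 The limit on the sample

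**Lemma 4** *The almost everywhere continuous clusterings are dense in $\mathcal U$.*

*Proof.* Let $u\in\mathcal U$. Take a grid of cubes of diameter $\rho$, shifted so that their boundaries are $P$-null. Label the cubes independently, giving a cube $C$ of positive mass the label $k$ with probability $\int_Cu_k\,dP/P(C)$. Label the other cubes arbitrarily. The resulting clustering $g$ is almost everywhere continuous.

Let $h$ be bounded and uniformly continuous. As $\rho\to0$, the mean of $\int hg_k\,dP$ tends to $\int hu_k\,dP$. Its variance is at most
$$\|h\|_\infty^2\iint_{\|x-y\|\le\rho}u_k(x)(1-u_k(y))\,dP\,dP\ \longrightarrow\ \|h\|_\infty^2\sum_xP\{x\}^2u_k(x)(1-u_k(x))=0.$$
Countably many such $h$ determine the topology of $\mathcal U$. So $g\to u$ in probability. □

**Lemma 5** *Every sequence of clusterings has a subsequence with a sample limit and a population limit in $\mathcal U$. Under Assumptions 1, 2 and 4, almost surely $\mathcal F_n$ is eventually nonempty, $\min_{\mathcal F_n}Q_n\to Q^*$, and all sample limits of elements of $\mathcal M_n$ lie in $\mathcal U^*$.*

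*Proof.* Population limits exist by compactness. The measures $g_{n,k}P_n\le P_n$ are tight. Their subsequential limits sum to $P$, so they have the form $u_kP$. At an atom $x$, some label $k$ occurs infinitely often along the subsequence. The portmanteau theorem for the closed set $\{x\}$ then gives $u_k(x)=1$. Thus $u\in\mathcal U$.

Fix $\varepsilon>0$. By regularity and Lemma 4, there is an almost everywhere continuous $g$ with $\Phi(g)>a$ and $Q(g)<Q^*+\varepsilon$. Let $O_\rho$ be the set of points $x$ such that $g$ is constant on some ball around $x$ of radius larger than $\rho$. This set is open, and $P(O_\rho)\to1$ as $\rho\to0$.

The clustering $\tilde g=g\circ NN_m$ equals $g$ on $O_\rho\cap\{r_m<\rho\}$. By (5), $P_n(\tilde g\ne g)\to0$, and so $\tilde g\rightsquigarrow g$. Therefore $\tilde g\in\mathcal F_n$ eventually. Since $\varepsilon$ was arbitrary, $\limsup\min_{\mathcal F_n}Q_n\le Q^*$.

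If $f_n\in\mathcal M_n$ and $f_n\rightsquigarrow u$ along a subsequence, then $\Phi(u)\ge a$ and $Q(u)=\lim Q_n(f_n)\le Q^*$. So $u\in\mathcal U^*$. Applying this to exact minimizers gives the convergence of the minimum. □

### 3.2 From the sample to the population

We have to rule out that cells containing few sample points cover much of the population. For this we combine the cones of Stone (1977) with a compression argument (Littlestone and Warmuth, 1986).

Partition $\mathbb R^d\setminus\{0\}$ into $\gamma=\gamma(d)$ Borel cones, in each of which all angles are smaller than $\pi/3$. Let $Y$ be a finite set and $x\in Y$. For a cone $C$, let $\rho_C$ be the distance from $x$ to $Y\cap(x+C)$, or $\infty$ if this set is empty. Let $T(x,Y)$ be the union of the $\gamma$ sectors $\{y\in x+C:\|y-x\|<\rho_C\}$. It contains no point of $Y$.

**Lemma 6** *If $Y$ is the set of seeds, then $A_j\subset\{X_j\}\cup T(X_j,Y)$. If $P$ is atomless, then $\mathbb E(mP(A_j))^2\le2\gamma^2$.*

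*Proof.* Write $x=X_j$. Suppose that $y$ and a seed $z$ lie in $x+C$, with $\|z-x\|\le\|y-x\|$. Then
$$\|y-z\|^2<\|y-x\|^2+\|z-x\|^2-\|y-x\|\,\|z-x\|\le\|y-x\|^2,$$
so $y\notin A_j$. This gives the inclusion.

Now condition on $X_j$. A sector has mass larger than $t$ only if the other $m-1$ seeds all miss a fixed truncated cone of mass at least $t$. This has probability at most $(1-t)^{m-1}$. So the mass of each sector has second moment at most $2/m^2$, and Minkowski's inequality gives the claim. □

**Lemma 7** *For every $\delta\in(0,1)$ there is $\varepsilon>0$ such that, almost surely, for all large $n$, all $m\le n$ and all unions $F$ of cells,*
$$P_n(F)\le\varepsilon\quad\Longrightarrow\quad P(F)\le\delta.$$

*Proof.* Put $\beta=\delta^2/8$. Choose $\theta\in(0,\beta/2]$ with $2\theta\log(e/\theta)\le\delta\beta/8$, and put $\varepsilon=\theta/(\gamma+1)$. Note that $\varepsilon\le\delta/4$.

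*Case $m\le\beta n$.* Condition on the seeds. If $P(F)>\delta$ and $P_n(F)\le\varepsilon$, then at most a fraction $\delta/2$ of the remaining $n-m\ge n/2$ points lie in $F$. By Hoeffding's inequality this has probability at most $e^{-n\delta^2/4}$. Summing over the $2^m$ unions and over $m$ gives at most $ne^{-n\delta^2/8}$.

*Case $m>\beta n$.* Write $F=\bigcup_{j\in J}A_j$ with nonempty cells. Each of them contains its seed, so $P_n(F)\le\varepsilon$ implies $|J|\le\varepsilon n$. Enlarge $J$ to a set $I$ by adding, for each bounded sector around each $X_j$ with $j\in J$, the index of a seed that determines its radius. Then $|I|\le\theta n$. The set
$$T_{J,I}=\bigcup_{j\in J}T(X_j,\{X_i:i\in I\})$$
contains no seed, and by Lemma 6 it covers $F$ up to finitely many points.

For fixed $J\subset I\subset\{1,\dots,n\}$, the set $T_{J,I}$ depends only on $(X_i)_{i\in I}$. At least $\beta n/2$ indices $i\le\lceil\beta n\rceil$ lie outside $I$. The probability that $T_{J,I}$ has mass above $\delta/2$ and misses all these points is at most $e^{-\delta\beta n/4}$. There are at most $(e/\theta)^{2\theta n}\le e^{\delta\beta n/8}$ pairs $(J,I)$. So outside an event of probability $e^{-\delta\beta n/8}$, for all such $m$ and $F$,
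$$P(F)\le\frac\delta2+\sum_{x\in F}P\{x\}\le\frac\delta2+\varepsilon+\sum_x\big(P\{x\}-P_n\{x\}\big)_+.$$
The last sum tends to 0 by dominated convergence. The Borel–Cantelli lemma completes both cases. □

**Proposition 8 (No new labels)** *Let $m\to\infty$. Almost surely the following holds. If $g_n\in\mathcal G_m$ has sample limit $u$ and population limit $v$ along a subsequence, then $v_k=0$ almost everywhere on $\{u_k=0\}$.*

*Proof.* Let $C$ be a compact subset of $\{u_k=0\}\cap\operatorname{supp}P$. Let $F_n$ be the union of the cells that have label $k$ and meet $C$.

Fix $\rho>0$. For large $n$, the seeds of these cells lie within distance $\rho$ of $C$. A point of $F_n$ then either has $r_m\ge\rho$ or lies in the closed $2\rho$-neighborhood $C^{2\rho}$ of $C$. By (5) and the portmanteau theorem,
$$\limsup P_n(F_n)\le\int_{C^{2\rho}}u_k\,dP.$$
The right side tends to 0 with $\rho$. Lemma 7 now gives $P(F_n)\to0$, and hence
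$$\int_Cv_k\,dP=\lim\int_Cg_{n,k}\,dP\le\lim P(F_n)=0.$$
The claim follows from the inner regularity of $P$. □

*Proof of Theorem 1.* Take $f_n\in\mathcal M_n$. By Lemma 5, every subsequence has a further subsequence with sample limit $u\in\mathcal U^*$ and some population limit $v$. By Assumption 3, $u$ is hard, so Proposition 8 forces $v=u$. Along this subsequence $Q(f_n)\to Q^*$, $\Phi(f_n)\to\Phi(u)\ge a$, and
$$P(f_n\ne u)=1-\sum_k\int f_{n,k}u_k\,dP\to1-\sum_k\int u_k^2\,dP=0.$$
As the sequence and the subsequence were arbitrary, the theorem follows. □

## 4 Applications

Two lemmas do most of the work for all four objective functions.

**Lemma 9 (Assumption 1)** *Ncut, RC, BWR and WSS satisfy Assumption 1.*

*Proof.* The integral operator with kernel $s$ is compact on $L^2(P)$, so $\langle u_k,u_l\rangle$ is continuous on $\mathcal U$. The functionals $\int u_k\,dP$ and, for WSS, $\int xu_k\,dP$ are continuous as well. This gives the first part.

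Now let $g_n\rightsquigarrow u$. We claim that
$$\frac1{n(n-1)}\sum_{i\ne j}g_{n,k}(X_i)g_{n,l}(X_j)s(X_i,X_j)\to\langle u_k,u_l\rangle.$$
For continuous $s$ this holds because products of weakly convergent measures converge, and the diagonal contributes $O(1/n)$. In general, choose bounded continuous $s_r\to s$ in $L^1(P\otimes P)$. Replacing $s$ by $s_r$ changes the left side by at most the average of $|s-s_r|(X_i,X_j)$ over $i\ne j$, whatever the labeling. By the strong law for U-statistics, this average tends almost surely to $\|s-s_r\|_1$. The claim follows.

Finally, $\int g_{n,k}\,dP_n$ converges by definition. For WSS we have $\int\|x\|^2dP_n\to\int\|x\|^2dP$ almost surely, so $\int xg_{n,k}\,dP_n$ converges by uniform integrability. □

**Lemma 10 (Perturbations)** *Suppose that every uncountable set carries a similarity matrix with at least $r$ positive eigenvalues, and let $u\in\mathcal U$ not be hard. Then there are $k\ne l$ and an $r$-dimensional space $E$ of bounded functions on which $\langle\cdot,\cdot\rangle$ is positive definite, such that*
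$$u^t:=u+t\phi\,(e_k-e_l)\in\mathcal U$$
*for each $\phi\in E$ and all small $|t|$. Here $e_k$ denotes the $k$-th unit vector.*

*Proof.* There are $k\ne l$, $\varepsilon>0$ and a set $G$ of positive mass on which $u_k,u_l\ge\varepsilon$. We may take $G$ inside a closed ball $B$ such that $s$ is continuous on $B\times B$. The set $G$ contains no atom. Hence $u^t\in\mathcal U$ for every bounded $\phi$ vanishing outside $G$ and all small $|t|$.

The support of $P|_G$ is uncountable. Choose points $x_i$ in it whose similarity matrix has $r$ positive eigenvalues. Let $\phi_i$ be the indicator of $G\cap B(x_i,\rho)$, normalized to have integral 1. As $\rho\to0$ we have $\langle\phi_i,\phi_j\rangle\to s(x_i,x_j)$. So for small $\rho$, the span of the $\phi_i$ contains a suitable $E$. □

### 4.1 The normalized cut

*Proof of Theorem 2(a).* Only Assumption 3 remains to be checked. Suppose that $u\in\mathcal U^*$ is not hard. Apply Lemma 10 with $r=2$, and choose a nonzero $\phi\in E$ with $\langle\phi,1\rangle=0$. The volumes $\langle u^t_i,1\rangle$ do not depend on $t$, so $u^t$ is feasible. Moreover, $\mathrm{Ncut}(u^t)$ is a quadratic polynomial in $t$ with leading coefficient
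$$-\langle\phi,\phi\rangle\left(\frac1{\langle u_k,1\rangle}+\frac1{\langle u_l,1\rangle}\right)<0.$$
It cannot have a local minimum at $t=0$, which is a contradiction. □

### 4.2 The other objective functions

**Theorem 11 (Consistency with RC, BWR and WSS)** *Let $a$ be regular and $m\to\infty$. The conclusions of Theorem 1 hold*

- *for RC, if every hyperbolic set is countable;*
- *for BWR, if every uncountable set carries a similarity matrix with at least three positive eigenvalues (two suffice if $K=2$);*
- *for WSS, for every $P$ with a finite second moment.*

*The first two conditions hold for every strictly positive definite $s$, in particular for the Gaussian similarity.*

*Proof.* Again suppose that $u\in\mathcal U^*$ is not hard.

For RC, choose a nonzero $\phi\in E$ with $\int\phi\,dP=0$. The cluster masses of $u^t$ are constant, and $\mathrm{RC}(u^t)$ is a strictly concave quadratic in $t$.

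For BWR, choose a nonzero $\phi\in E$ with $\langle\phi,1\rangle=\langle\phi,u_k+u_l\rangle=0$. For $K=2$ these two conditions coincide. Fix the sign of $\phi$ so that $\langle\phi,u_k\rangle\ge0$. For $t>0$, the within-cluster similarities of clusters $k$ and $l$ both increase by $2t\langle\phi,u_k\rangle+t^2\langle\phi,\phi\rangle>0$, while the volumes stay fixed. So $u^t$ is feasible, and $\mathrm{BWR}(u^t)=\sum_i\langle u^t_i,1\rangle/\langle u^t_i,u^t_i\rangle-K$ is smaller than $\mathrm{BWR}(u)$.

For WSS, take a bounded set $G$ of positive mass on which $u_k,u_l\ge\varepsilon$. Let $\phi=\phi_1-\phi_2$, where the $\phi_i$ are built as in Lemma 10 from two distinct points. Then $\int\phi\,dP=0$ and, for small $\rho$, $\int x\phi\,dP\ne0$. The cluster masses are constant, and $\mathrm{WSS}(u^t)$ is a strictly concave quadratic.

In each case $u$ is not optimal. □

## 5 Proofs of the overfitting results

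In this section $Q=\mathrm{Ncut}$ and $P$ is atomless. The regular thresholds are then exactly those with $0<a<\langle1,1\rangle/K$.

### 5.1 The attainable pairs of limits

Put $U_j=mP_n(A_j)$ and $V_j=mP(A_j)$, and let
$$\pi_n=\frac1m\sum_{j=1}^m\delta_{(X_j,U_j,V_j)}.$$
Let $n$ run through a sequence along which $m/n\to\alpha\in(0,1]$ and the law of $(X_J,V_J)$, for a uniformly random index $J$, converges to the law of a pair $(X,V)$. By Lemma 6, such a sequence exists whenever $\limsup m/n>0$, and $\mathbb EV=1$. If $P$ has a density, the second condition is automatic and $(X,V)$ is the pair of Section 2.

Define $U$ and $\mathcal R$ by (2) and (3), and let $\pi$ be the law of $(X,U,V)$. Note that $\mathbb EU=1$.

**Lemma 12** *The measures $\pi_n$ converge weakly to $\pi$ in probability.*

*Proof.* First let $H=\frac1m\sum_jh(X_j,V_j)$ with $h$ bounded and Lipschitz. Delete seed $i$, keeping the normalization $m$. The other cells grow by a total mass of $P(A_i)$, so $H$ changes by at most $(\|h\|_\infty+\operatorname{Lip}(h)V_i)/m$. The Efron–Stein inequality and Lemma 6 give $\operatorname{Var}H=O(1/m)$. Hence $H\to\mathbb Eh(X,V)$ in probability.

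Now let $h$ be a bounded Lipschitz function of all three variables. Add or delete points so that the number of non-seeds becomes an independent Poisson variable with mean $\lambda m$. Let $N_j$ be the number of them in $A_j$, and put $U_j'=\alpha(1+N_j)$. Then $\frac1m\sum_j|U_j-U_j'|\to0$ in probability.

Given the seeds, the $N_j$ are independent Poisson variables with means $\lambda V_j$. So $\frac1m\sum_jh(X_j,U_j',V_j)$ has conditional variance $O(1/m)$. Its conditional mean has the form $H$, for the bounded Lipschitz function
$$(x,w)\mapsto\mathbb Eh\big(x,\alpha(1+\text{Poisson}(\lambda w)),w\big).$$
It therefore converges to $\int h\,d\pi$ in probability. □

Every subsequence thus has a further subsequence along which $\pi_n\to\pi$ almost surely. To prove convergence in probability, it suffices to argue along such subsequences.

**Proposition 13 (Attainable pairs)** *Suppose that $\pi_n\to\pi$. If $g_n\in\mathcal G_m$ has sample limit $u$ and population limit $v$, then $(u,v)\in\mathcal R$. Conversely, every pair in $\mathcal R$ arises in this way.*

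*Proof.* Given $g_n$, let $\pi_{n,k}$ be the part of $\pi_n$ that comes from cells with label $k$. Suppose that
$$\pi_{n,k}\to\xi_k\pi\quad\text{weakly, for all }k.\tag{6}$$
The last two coordinates are nonnegative and have mean 1 under every $\pi_n$ and under $\pi$. They are therefore uniformly integrable. For bounded uniformly continuous $h$, (5) now gives
$$\int hg_{n,k}\,dP_n=\frac1m\sum_jh(X_j)U_j\,g_{n,k}(X_j)+o(1)\to\mathbb E[h(X)U\xi_k].$$
The same holds with $P$ and $V$ in place of $P_n$ and $U$. So (6) implies that the two limits are given by (3).

By tightness, any sequence $g_n$ satisfies (6) along a subsequence, for some $\xi$ with values in the simplex. This proves the first claim.

Conversely, let $\xi$ be given. Apply Lemma 4 to the atomless measure $\pi$ on $\mathbb R^{d+2}$. It yields $\pi$-almost everywhere continuous clusterings $\xi^i\to\xi$. If cell $j$ receives the label $\xi^i(X_j,U_j,V_j)$, then $\pi_{n,k}\to\xi^i_k\pi$. Letting $i$ grow slowly with $n$ gives (6). □

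Applying this to a constant labeling shows that $\mathbb E[U\mid X]=\mathbb E[V\mid X]=1$. So the convex set $\mathcal R$ contains $(u,u)$ for every $u\in\mathcal U$.

**Lemma 14** *Let $(u,v)\in\mathcal R$ with $u\in\mathcal U^*$, and let $O$ be a neighborhood of $v$. If the tolerance is a fixed $\eta>0$, then $\mathcal M_n$ meets $O$ with probability tending to 1.*

*Proof.* Mix both $u$ and $v$ with a small amount of the constant vector $(1/K,\dots,1/K)$. This gives $(u',v')\in\mathcal R$ with $\Phi(u')>a$, $\mathrm{Ncut}(u')<Q^*+\eta$, and $v'$ in the interior of $O$. Take $g_n$ with these limits from Proposition 13. By Lemmas 5 and 9, eventually $g_n\in\mathcal M_n\cap O$. □

By a diagonal argument, $\eta$ and $O$ may shrink slowly with $n$.

*Proof of Theorem 3.* Let $(u,v)\in\mathcal R$ with $u\in\mathcal U^*$. Since $V>0$, we have $v_k>0$ wherever $u_k>0$. Hence $\Phi(v)>0$, and Ncut is continuous at $v$. The asymptotic upper bound now follows from Lemma 5 and Proposition 13. The lower bound follows from Lemma 14. The pair $(u,u)$ shows that $L(\alpha)\ge Q^*$.

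To prove the second inequality in (4), put $\varepsilon_k=\int|u_k-v_k|\,dP$. Then
$$|\langle u_k,u_k\rangle-\langle v_k,v_k\rangle|\le2S\varepsilon_k,\qquad|\langle u_k,1\rangle-\langle v_k,1\rangle|\le S\varepsilon_k.$$
As $\langle u_k,1\rangle\ge a$ and $\langle v_k,v_k\rangle\le\langle v_k,1\rangle$, the $k$-th terms of $\mathrm{Ncut}(u)$ and $\mathrm{Ncut}(v)$ differ by at most $3S\varepsilon_k/a$. By (3), $\sum_k\varepsilon_k\le\mathbb E|U-V|$. Finally, $\mathbb E[U-V\mid V]=\alpha(1-V)$ and $\operatorname{Var}(U\mid V)=\alpha(1-\alpha)V$. Therefore
$$\mathbb E(U-V)^2=\alpha(1-\alpha)+\alpha^2\operatorname{Var}V,$$
and the Cauchy–Schwarz inequality gives (4). □

### 5.2 Uncountable hyperbolic sets

*Proof of Theorem 2(b).* We construct a measure for which constant soft clusterings are optimal, and then bias their population limits.

*The measure.* An uncountable part of the given hyperbolic set lies in a closed ball $B$ such that $s$ is continuous on $B\times B$. Its closure is hyperbolic and contains a nonempty perfect set $G$.

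Start from two distinct points of $G$, and construct $2^i$ closed balls centered in $G$ at each level $i\ge1$. Each ball contains two balls of the next level, one of them with the same center. We choose the radii so that they tend to 0, and so that the diameter of each ball is smaller than its distance from the other balls of its level. Let $P$ give mass $2^{-i}$ to each ball of level $i$. It is atomless, and its support is a compact subset of $G$ that contains the two starting points.

*The optimum.* For bounded $w$, put
$$[w]=\frac{\langle w,1\rangle^2}{\langle1,1\rangle}-\langle w,w\rangle.$$
If $[w]<0$, the Gram matrix of $w$ and $1$ would be positive definite. This would remain true after approximating $wP$ and $P$ by finitely supported signed measures on $G$, contrary to hyperbolicity. Hence $[w]\ge0$. Also, $[w]$ does not change when a constant is added to $w$, and
$$\mathrm{Ncut}(v)=K-1+\sum_k\frac{[v_k]}{\langle v_k,1\rangle}.\tag{7}$$
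Thus $Q^*=K-1$. Let $u$ be the constant soft clustering with $u_1=a/\langle1,1\rangle$ and all other entries equal. Then $u\in\mathcal U^*$.

*The bias.* Pass to a sequence of sample sizes as in Section 5.1. We claim that
$$b(x):=\mathbb E[(V-U)_+\mid X=x]>0\quad\text{almost everywhere.}$$
Both $U$ and $V$ have conditional mean 1, so it suffices to show that $U\ne V$ with positive conditional probability. For $\alpha<1$ this follows from (2).

For $\alpha=1$ we have $U=1$. Choose the level $i$ with $2/m\le2^{-i}<4/m$. Given its position, a seed is the only seed in its level-$i$ ball with probability at least $(1-4/m)^{m-1}$. In that case its cell contains all the mass of the ball, and so $V_j\ge2$. The portmanteau theorem gives $\mathbb P(X\in C,\ V\ge2)\ge e^{-4}P(C)$ for all closed $C$. This proves the claim.

Put $\zeta=1_{V>U}-\mathbb E[U1_{V>U}\mid X]$. Then $|\zeta|\le1$, $\mathbb E[U\zeta\mid X]=0$ and $\mathbb E[V\zeta\mid X]=b(X)$. For any $\psi$ with small supremum norm, the choice $\xi=u+\psi(X)\zeta\,(e_1-e_2)$ shows that
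$$(u,v)\in\mathcal R,\qquad v=u+\psi b\,(e_1-e_2).\tag{8}$$
The function $\int s(\cdot,y)\,dP(y)$ is positive on the support of $P$. So a negative constant $\psi$ gives $\langle v_1,1\rangle<a$. By Lemma 14, the method is not weakly consistent.

For the last assertion, take $G$ to be the perfect set in the hypothesis, and start the construction from points with $s(x,y)^2\ne s(x,x)s(y,y)$. Then $s$ is not of rank one on the support of $P$, so the form $[\cdot]$ does not vanish identically. It is continuous on $L^1(P)$, and the functions $\psi b$ with bounded $\psi$ are dense there. Hence $[\psi b]>0$ for some bounded $\psi$, which we may scale down. By (7) and (8), $\mathrm{Ncut}(v)>Q^*$. Lemma 14 completes the proof. □

**Remark** Construction (8) also shows that Theorem 2(a) cannot come from uniform convergence over $\mathcal F_n$. Take the Gaussian similarity, a distribution with a density, and $m=n$. Then $b>0$, and there are $g_n\in\mathcal F_n$ with sample limit $(1/K,\dots,1/K)$ and a nonconstant population limit $v$. For these, $\mathrm{Ncut}_n(g_n)\to K-1$. On the other hand, (7) and the strict Cauchy–Schwarz inequality give $\mathrm{Ncut}(g_n)\to\mathrm{Ncut}(v)<K-1$.

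### 5.3 Double descent on the neighborhood graph

Let $s(x,y)=1_{\|x-y\|\le1}$. Let $G_1,G_2$ be balls of diameter 1 at distance 2 from each other, and let $P$ spread the masses $1/3$ and $2/3$ uniformly over them. Take $K=2$ and $a=2/9$.

**Proposition 15 (Double descent)** *In this example $Q^*=5/8$. If $m/n\to\alpha\in(0,1]$, then the largest Ncut of an exact empirical minimizer converges in probability to*
$$L(\alpha)=\frac{5\Lambda}{1+4\Lambda},\qquad\Lambda=\sup\big\{\mathbb E[V\chi]:\ 0\le\chi(U,V)\le1,\ \mathbb E[U\chi]=\tfrac14\big\}.$$
*As $\alpha\to0$, $L(\alpha)\to5/8$ uniformly in $d$. For $3/5\le\alpha\le1$,*
$$\lim_{d\to\infty}L(\alpha)=\frac5{4(1+\alpha)}.$$

So in the limit of high dimension the worst value is optimal for small $\alpha$, equals $25/32$ at $\alpha=3/5$, and returns to the optimum at $\alpha=1$.

*Proof.* Let $t_i$ be the average of $u_1$ over $G_i$, with the labels chosen so that $t_1\ge t_2$. Put $w=t_1+4t_2$. The constraint reads $2\le w\le3$. Since $t_1-t_2\le(5-w)/4$,
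$$\mathrm{Ncut}(u)=1-\frac{4(t_1-t_2)^2}{w(5-w)}\ge1-\frac{5-w}{4w}\ge\frac58.$$
Equality holds exactly when $(t_1,t_2)=(1,1/4)$. By (3), a population limit paired with such a $u$ has averages $(1,t)$, and the supremum of the possible $t$ is $\Lambda$. Its Ncut is $5t/(1+4t)$, which increases with $t$. This gives the formula for $L(\alpha)$, and Theorem 3 gives the asymptotic upper bound.

We now show that exact minimizers reach this value. Take $\chi$ nearly optimal for $\Lambda$. By mixing with the constant $1/4$, we may assume that $0<\chi<1$. Let $g_n$ satisfy (6) with $\xi_1=1$ on $G_1$ and $\xi_1=\chi$ on $G_2$. Since $\mathbb P(U=\alpha)>0$, each label is carried by order $n$ cells in $G_2$ that contain a single sample point.

Once both balls contain seeds, no cell meets both. Moreover, $Q_n$ and $\Phi_n$ depend only on the number of sample points with label 1 in each ball. By Lemma 5, these numbers for $g_n$ are within $o(n)$ of those of a suitably labeled exact minimizer. Copy that minimizer on the cells meeting $G_1$, and relabel $o(n)$ single-point cells in $G_2$ so that the numbers agree. The result is an exact minimizer, and by Lemma 7 it has the same population limit as $g_n$.

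The limit $\alpha\to0$ follows from (4). As $d\to\infty$, we have $V\to1$ in $L^2$. Since $U\ge\alpha$, this gives $\Lambda\le1/(4\alpha)+o(1)$. For $\alpha\ge3/5$ we have $\alpha\,\mathbb P(U=\alpha)\to\alpha e^{-\lambda}>1/4$. So for large $d$ the function
$$\chi=\frac{1_{U=\alpha}}{4\alpha\,\mathbb P(U=\alpha)}$$
is admissible, and it gives $\mathbb E[V\chi]\to1/(4\alpha)$. Hence $\Lambda\to1/(4\alpha)$, which is the last claim. □
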